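# Linear RNNs filter by memorizing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The belief state of a hidden Markov model (HMM) is a compressed summary of the past, and recurrent neural networks (RNNs) with linear dynamics appear to learn it. We prove that they cannot compute this summary exactly without also keeping everything it discards. For almost every HMM, a linear RNN or diagonal state space model can predict optimally if and only if its state determines the entire token history. This holds at every depth and width, for arbitrary nonlinearities between layers and an arbitrary readout. By contrast, the belief state itself may reveal almost nothing about even the last token. For standard architectures, the result is stable under small errors, uniformly in width. For a single layer, we find the exact price of memorization. At finite precision, accuracy $\varepsilon$ costs $(\bar H/\lambda+o(1))\log(1/\varepsilon)$ nats, where $\bar H$ is the entropy rate and $\lambda$ is the forgetting rate of the filter. A sliding window attains this cost, so selective gating does not lower it. We also find the threshold width at which a linear RNN with a Lipschitz readout can filter exactly.

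## 1 Introduction

An optimal predictor of an HMM need not remember what it has seen. It is enough to keep the belief state, the conditional law of the latent state given the past. Trained sequence models exhibit the geometry of these beliefs [1], which suggests that they have learned this compression.

Mah, Pughe-Sanford, Harvey and Williams [2] found the same geometry in linear RNNs and asked when such networks suffice for optimal inference. For one layer with a softmax readout, they showed that exact filtering from every positive prior requires a permutation or rank-one transition matrix. For other HMMs they gave upper bounds on the error. They left open what other readouts and deeper networks can do.

A flexible readout always has one strategy available: the recurrence stores the tokens, and the readout recomputes the filter from them. The question is whether a network with linear recurrences has any other strategy. We show that, for almost every HMM, it does not.

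1. At any depth, optimal prediction forces the state to encode the whole history (Theorem 1).
2. At finite precision, one layer is asymptotically no better than a sliding window, even with selective gates (Theorem 2).
3. With a Lipschitz readout, the width threshold for exact filtering is the log of the alphabet size times the longest memory time of the filter (Theorem 3).

## 2 Prior Work

**Linear approximations to filtering.** Linear recurrences with nonlinear readouts approximate all fading-memory maps, and the proofs store the input and then decode it [3, 4]. Our results show that storage is also necessary. Zhao et al. [5] construct linear filters for nearly deterministic HMMs. Feng and Meng [6, Theorem 3.1] show that a *nonlinear* recursion filters a positive $n$-state HMM with $(n-1)\log(1/\varepsilon)+O(1)$ nats. This is the benchmark for Theorem 2.

**Algebraic limits of state space models.** Diagonal models of fixed depth are limited to solvable state-tracking problems [7, 8]. In particular, Heo et al. [8] show that $L$ layers have derived length at most $2L$, and we use a discrete form of this observation. These impossibility results concern finite groups or smooth simulation on a whole state space. They do not settle filtering, where a single neuron is exact if its readout is allowed to be rough (Theorem 3). We describe what all exact solutions have in common, without any regularity assumption.

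**Mathematical sources.** The idea that amenability singles out ends of a tree comes from Adams [9] and Adams and Lyons [10]. Our decoder is a finite, error-tolerant form of that idea. Lemma 7 is a conditional form of Ruelle's entropy inequality [11]. The uncertainty that a belief state leaves about its past is studied by Jurgens and Crutchfield [12]. Editing an input through its linear summary, as in Appendix D, is a standard device for linear sketches.

## 3 Forward Filters and Deep Linear RNNs

We follow the notation of [2]. There are $n\ge2$ latent states and $m\ge2$ symbols, with column-stochastic transition and emission matrices $T$ and $E$. The tokens $(y_t)_{t\in\mathbb Z}$ are stationary. For a symbol $a$, put
$$D_a=\operatorname{diag}(E_{a1},\dots,E_{an}),\qquad A_a=D_aT .$$
The forward filter is $\mathbf p_t\propto A_{y_t}\mathbf p_{t-1}$.

Words and histories are written with the most recent token first, and $A_v=A_{v_1}\cdots A_{v_N}$. Thus $\mathbf p_0=\mathbf p(\omega)$ for $\omega=y_0y_{-1}\cdots$, and $\mathbf p(v\omega)\propto A_v\mathbf p(\omega)$. When $T$ and $E$ are positive, Birkhoff contraction makes $\mathbf p(\omega)$ well defined and continuous on all histories.

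We identify a belief with the line it spans, and measure errors by
$$\operatorname{dist}(\mathbf x,\mathbf x')=\frac{|\mathbf x\wedge\mathbf x'|}{|\mathbf x|\,|\mathbf x'|}.$$
This is the sine of the angle between two lines. On the simplex it is comparable to Euclidean distance. Let $\Lambda\ge1$ be the least common Lipschitz constant of the maps $A_a^{\pm1}$ on lines.

**Definition 1.** A *network of depth $L$* has state $\mathbf h_t=(\mathbf h^1_t,\dots,\mathbf h^L_t)$, with $\mathbf h_t^l\in\mathbb R^{k_l}$ and
$$\mathbf h^l_t=F^l(\mathbf z^l_t)\,\mathbf h^l_{t-1}+G^l(\mathbf z^l_t),\qquad \mathbf z^l_t=(y_t,\mathbf h^1_t,\dots,\mathbf h^{l-1}_t),\qquad \hat{\mathbf p}_t=\phi(\mathbf h_t).\tag{1}$$
The maps $F^l$, $G^l$ and $\phi$ are measurable. For each $l$, the matrices $F^l(\mathbf z)$ commute with one another. The network is stable, in the sense that $\mathbf h_t$ is a fixed measurable function of $y_ty_{t-1}\cdots$.

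The network is *$q$-regular* if in each layer either all $F^l(\mathbf z)$ are invertible, or $F^l$ is constant with $(F^l)^q=0$.

The linear RNN of [2] has $L=1$ and constant $F$. Diagonal $F^l(\mathbf z)$ gives selective models such as Mamba [13]. Nilpotent layers give short convolutions and skip connections, so Mamba is $q$-regular with $q$ its convolution length.

Three rates appear below. The first is the entropy rate $\bar H$ of the tokens. For the others, let $r(v)=\sigma_2(A_v)/\sigma_1(A_v)$ be the ratio of the two largest singular values, and put
$$\lambda=\lim_{N\to\infty}\frac1N\log\frac1{r(y_0\cdots y_{-N+1})},\qquad \lambda_{\min}=\liminf_{N\to\infty}\ \min_{|v|=N}\frac1N\log\frac1{r(v)} .$$
Under the assumptions below, Kingman's theorem shows that the first limit exists almost surely and is constant. This Lyapunov gap is the typical forgetting rate of the filter [14]. The slowest forgetting rate is $\lambda_{\min}$.

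## 4 Filtering requires memorization

Put $S=A_1$ and $R_a=D_aD_1^{-1}$, so that $A_a=R_aS$ and $R_1=I$. Let $\Gamma\subset\mathrm{PGL}_n(\mathbb R)$ be the group generated by the $A_a$. All results after Proposition 1 use the following assumptions.

**Assumption 1.** $T$ and $E$ are strictly positive, and $T$ is invertible.

**Assumption 2.** The $A_a$ and the nonzero scalars generate a Zariski-dense subgroup of $\mathrm{GL}_n(\mathbb C)$.

**Assumption 3.** The only relations in $\Gamma$ are those stating that diagonal matrices commute. That is, $\Gamma=\langle R_2,\dots,R_m\rangle*\langle S\rangle$, with factors $\mathbb Z^{m-1}$ and $\mathbb Z$.

**Proposition 1.** *For all $n,m\ge2$, the assumptions hold for Lebesgue-almost every $(T,E)$. They also hold for almost every member of the Mess3 family.*

In particular, they hold with probability one in the Dirichlet ensembles of [2].

**Theorem 1 (Memorization).**

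*(a) A network of any depth and width has a readout with $\hat{\mathbf p}_0=\mathbf p_0$ almost surely if and only if the entire history $y_0y_{-1}\cdots$ is almost surely a function of $\mathbf h_0$.*

*(b) For all $L,q,N$ and $\delta>0$, there is an $\varepsilon>0$, depending only on these and on the HMM, with the following property. If a $q$-regular network of depth $L$ satisfies*
$$\mathbb P\big(\operatorname{dist}(\hat{\mathbf p}_0,\mathbf p_0)>\varepsilon\big)\le\varepsilon,\tag{2}$$
*then the last $N$ tokens can be decoded from $\mathbf h_0$ with error probability at most $\delta$.*

The proof sets two groups against each other. The updates of the network generate a solvable group, and averaging over it extracts from the state a reference point that rarely changes. The belief is the image of that point under a unique element of $\Gamma$. Since $\Gamma$ is a free product, the normal form of this element spells out the recent tokens.

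The forward filter behaves in the opposite way.

**Proposition 2.** *We have $H(y_0\mid\mathbf p_0)\ge\bar H-(n-1)\log\Lambda$ and $0<\lambda_{\min}\le\lambda\le\log\Lambda$.*

As $T\to I$ and the emissions become uniform, $\Lambda\to1$ and $\bar H\to\log m$. In this regime the belief reveals almost nothing about the last token. Yet every network that computes the belief retains every token.

### 4.1 A lower bound on dissipation

A bounded state can store new tokens only by contracting. This gives a constraint that can be checked from the weights.

**Corollary 1.** *For all $L$ and $\delta>0$ there is an $\varepsilon>0$ with the following property. Suppose a network of depth $L$ satisfies Equation 2, each $G^l$ is bounded, and each $F^l$ is constant and invertible with spectral radius below one. Then*
$$\sum_\mu\log\frac1{|\mu|}\ \ge\ \bar H-\delta,$$
*where $\mu$ runs over the eigenvalues of all layers, with multiplicity.*

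If all modes have time constant at least $\tau$, the total width must therefore be at least $(\bar H-\delta)\tau$, whatever the nonlinearities are.

### 4.2 The cost at finite precision

In exact arithmetic, one neuron can store a history. To model finite precision, we let the readout see only $\mathbf Z=\mathbf h_0+\boldsymbol\xi$. The noise $\boldsymbol\xi$ has any law and is independent of the tokens.

**Theorem 2 (Sliding windows are optimal).** *For each $\varepsilon$, choose a network of depth one, a noise law and a readout, such that $\mathbb P(\operatorname{dist}(\phi(\mathbf Z),\mathbf p_0)>\varepsilon)\to0$ as $\varepsilon\to0$. Put $N=\lfloor\lambda^{-1}\log(1/\varepsilon)\rfloor$. Then*
$$H(y_0,\dots,y_{-N+1}\mid\mathbf Z)=o(N),\qquad I(\mathbf Z;\omega)\ge\Big(\frac{\bar H}{\lambda}-o(1)\Big)\log\frac1\varepsilon .\tag{3}$$
*A shift register attains equality in the second relation.*

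For example, suppose that the state lies in $[-1,1]^k$ and the noise is uniform on $[-2^{-B},2^{-B}]^k$. Then $I(\mathbf Z;\omega)\le k\log(2^B+1)$, so Equation 3 bounds width times precision from below. A nonlinear recursion achieves the coefficient $n-1$ [6], whereas $\bar H/\lambda$ is unbounded already for $n=m=2$, by Proposition 2.

### 4.3 The width of an exact filter

**Theorem 3 (Width threshold).** *Let $0<\alpha\le1$ and*
$$k_*=\frac{\alpha\log m}{\lambda_{\min}} .$$
*Consider linear RNNs $\mathbf h_t=F\mathbf h_{t-1}+G(y_t)$ of width $k$, with spectral radius below one. If $k>k_*$, some such RNN has an $\alpha$-Hölder readout with $\hat{\mathbf p}_0=\mathbf p_0$ almost surely. If $k<k_*$, none does.*

The number of latent states affects this threshold only through $\lambda_{\min}$.

### 4.4 Next-token prediction

Theorem 1 and Corollary 1 also apply to networks that output an estimate $\hat{\mathbf q}_0$ of the next-token law $\mathbf q_0=ET\mathbf p_0$. Exact filtering is then replaced by $\hat{\mathbf q}_0=\mathbf q_0$, and Equation 2 by $\mathbb E\,D_{\rm KL}(\mathbf q_0\|\hat{\mathbf q}_0)\le\varepsilon$ (Appendix B.3). Hence a network that attains the optimal cross-entropy stores its entire context.

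## 5 Discussion

Linear RNNs can perform optimal inference, but on generic HMMs they cannot do so by keeping only a minimal sufficient statistic. The belief is one function of a state that also determines every other function of the past. Decoding beliefs from such a network therefore does not show that it has discarded anything. Corollary 1 and Theorem 2 suggest two further measurements on trained models: the sum of the decay rates, and the number of tokens that can be recalled at a given loss.

**Limitations.** The threshold $\varepsilon$ in Theorem 1(b) is not explicit and may be very small. Our results are thus compatible with the good performance of small linear RNNs at moderate accuracy [2]. Theorems 2 and 3 concern one layer, and we do not determine the corresponding costs for deep networks or the boundary case $k=k_*$. We treat stationary operation only. Recurrences with noncommuting input-dependent transitions lie outside Definition 1; the unnormalized forward filter is one of them.

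## A Generic HMMs

### A.1 Proof of Proposition 1

Assumption 1 clearly holds almost everywhere.

**Assumption 2.** Almost everywhere, the diagonal entries of $R_2$ are multiplicatively independent. The Zariski closure of the group then contains all invertible diagonal matrices. Its Lie algebra contains $S\mathbf e_k\mathbf e_k^\top S^{-1}$ for every $k$. The $(i,j)$ entry of this matrix is $S_{ik}(S^{-1})_{kj}$, which is nonzero for some $k$ because $S>0$. The Lie algebra is invariant under diagonal conjugation, so it contains every $\mathbf e_i\mathbf e_j^\top$.

**Assumption 3.** Fix a nontrivial element of $\mathbb Z^{m-1}*\mathbb Z$. Its matrix is a rational function of $(T,E)$, so it is scalar either on a null set or identically. There are countably many elements, so it suffices to exclude the second case.

Take any positive invertible $S$ and positive diagonal $R_2,\dots,R_m$, and put $R=I+R_2+\dots+R_m$. Let $\mathbf v^\top RS=\rho\,\mathbf v^\top$ be the Perron relation, and let $V=\operatorname{diag}(\mathbf v)$. Then $D_a=R_aR^{-1}$ and $T=\rho^{-1}VRSV^{-1}$ define an HMM. This HMM realizes $(S,R_2,\dots,R_m)$ up to conjugation by $V$ and a scalar.

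An identically scalar word is therefore scalar on an open set of such tuples, and hence for all complex invertible $S$ and invertible diagonal $R_a$. Substitute $R_a=X^{t^a}$ for $a\ge2$, with the integer $t$ so large that no syllable becomes trivial. This gives a nontrivial free word in $S$ and $X$ that is scalar for every diagonal $X$. By conjugation and density, it is scalar for every invertible $X$. This is impossible, because $\mathrm{PGL}_n(\mathbb C)$ contains a free group of rank two.

**Mess3.** Here $n=m=3$, and $D_a$ is proportional to the identity with its $a$-th diagonal entry replaced by a parameter $x$. Also $T=Q+\theta(I-Q)$, where $Q=\mathbf 1\mathbf 1^\top/3$. For $x\ne1$, the $R_a$ and the scalars generate a dense subgroup of the diagonal group, so Assumption 2 follows as above.

For Assumption 3, it suffices to show that the $D_a$ and $T$ generate $\mathbb Z^2*\mathbb Z$ modulo scalars. Indeed, $T\mapsto D_1T$ is an automorphism of this free product, and $\langle R_2,R_3\rangle$ has rank two. A nontrivial word is conjugate either to a single syllable, which is generically nonscalar, or to a product of factors $T^bD$ with $b\neq0$ and $D$ nontrivial in $\mathbb Z^2$.

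Let $x\to\infty$ and $\theta\to0$. After rescaling, each factor tends to $3QP$ or $3(I-Q)P$, where $P$ projects onto one or two coordinates. These matrices preserve the set of integer vectors congruent to $\pm\mathbf 1$ modulo $3$. Their product is thus nonzero and singular, so the word is not identically scalar. ∎

### A.2 Probing with anagrams

Put $e_*=\min E_{ai}$ and $\kappa=e_*\min T_{ij}$. Every $\mathbf p(\omega)$ has entries at least $\kappa$. Write $w'\sim w$ if $w'$ is a rearrangement of $w$.

**Lemma 1.** *Fix $d$ positions and a symbol for each. Given all other tokens, these symbols occur with probability at least $e_*^d$. Hence, if they are written over $\omega$, the law of the result is at most $e_*^{-d}$ times the law of $\omega$.*

*Proof.* Given the latent path, the tokens are independent, and each symbol has probability at least $e_*$. ∎

**Lemma 2.** *There is a $d_0$ with the following property. Call $w$* rich *if it contains every symbol at least $d_0$ times. If $w$ is rich, no nonzero homogeneous quadratic polynomial on $n\times n$ matrices vanishes on $\{A_{w'}:w'\sim w\}$.*

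*Proof.* Put $\pi(B)=B\otimes B$. Let $V_c$ be the complex span of the $\pi(A_w)$ over words whose vector of symbol counts $c(w)$ equals $c$. Choose $c$ to maximize $\dim V_c$, and put $V=V_c$. Both $\pi(A_v)V$ and $V\pi(A_v)$ lie in $V_{c+c(v)}$, so maximality gives
$$\pi(A_v)V=V_{c+c(v)}=V\pi(A_v).\tag{4}$$

Consider the algebraic group $\mathcal H=\{B\in\mathrm{GL}_n(\mathbb C):\pi(B)V=V\}$, which contains the scalars. By Equation 4 it is normalized by every $A_a$, so it is normal by Assumption 2. Equation 4 also shows that it contains $(A_2A_1)^{-1}A_1A_2$, which is nonscalar by Assumption 3. Since $\mathrm{PGL}_n(\mathbb C)$ is simple, $\mathcal H=\mathrm{GL}_n(\mathbb C)$.

Hence $V$ contains $\pi(B)$ for every invertible $B$, and $V_{c'}=V$ for all $c'\ge c$. A homogeneous quadratic polynomial in $B$ is a linear functional of $\pi(B)$, so $d_0=\max_ac_a$ works. ∎

**Lemma 3.** *Let $w$ be rich.*

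*(a) If $\mathbf x,\mathbf x'$ are probability vectors with entries at least $\kappa$, then $\operatorname{dist}(A_v\mathbf x,A_v\mathbf x')\le\kappa^{-2}r(v)$ for all $v$.*

*(b) There is a $c>0$ such that, for all words $v$ and lines $\mathbf x,\mathbf x'$,*
$$\max_{w'\sim w}\operatorname{dist}(A_{vw'}\mathbf x,A_{vw'}\mathbf x')\ge c\,r(v)\operatorname{dist}(\mathbf x,\mathbf x').$$

*(c) If $u\ne u'$ have equal length, there is a $c>0$ such that, for all lines $\mathbf x,\mathbf x'$,*
$$\max_{w'\sim w}\operatorname{dist}(A_{uw'}\mathbf x,A_{u'w'}\mathbf x')\ge c .$$

*Proof.* **(a)** We have $|A_v\mathbf x\wedge A_v\mathbf x'|\le\sigma_1\sigma_2$. Positivity gives $|A_v\mathbf x|\ge\kappa|A_v\mathbf 1|\ge\kappa\sigma_1$, and likewise for $\mathbf x'$.

**(b)** Let $\mathbf e$ be a top unit right singular vector of $\wedge^2A_v$. Then
$$\operatorname{dist}(A_v\mathbf z,A_v\mathbf z')\ge r(v)\,\frac{|\langle\mathbf e,\mathbf z\wedge\mathbf z'\rangle|}{|\mathbf z||\mathbf z'|}.$$
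If $\mathbf x\wedge\mathbf x'\neq0$, the quadratic $B\mapsto\langle\mathbf e,B\mathbf x\wedge B\mathbf x'\rangle$ is nonzero. Apply Lemma 2, and use compactness over unit $\mathbf e$ and unit $\mathbf x\wedge\mathbf x'$. This gives
$$\max_{w'\sim w}|\langle\mathbf e,A_{w'}\mathbf x\wedge A_{w'}\mathbf x'\rangle|\ge c'|\mathbf x\wedge\mathbf x'| .$$
Take $\mathbf z=A_{w'}\mathbf x$ and $\mathbf z'=A_{w'}\mathbf x'$.

**(c)** By compactness, it suffices to show that the maximum is never zero. If it were zero, Lemma 2 would give $A_uB\mathbf x\wedge A_{u'}B\mathbf x'=0$ for every $B$. This is impossible if $\mathbf x,\mathbf x'$ are independent, since $B\mathbf x$ and $B\mathbf x'$ are then arbitrary. If they are parallel, it makes $A_{u'}^{-1}A_u$ scalar, contrary to Assumption 3. ∎

**Lemma 4.** *Almost surely, no nontrivial element of $\Gamma$ fixes $\mathbf p_0$.*

*Proof.* The group is countable, and the fixed lines of a nontrivial element lie in finitely many hyperplanes. So it suffices to show that $\zeta(\mathbf p_0)\ne0$ almost surely, for each nonzero linear functional $\zeta$.

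Fix a rich $w$. For any word $v$ and history $\tau$, apply Lemma 2 to $B\mapsto\zeta(A_vB\,\mathbf p(\tau))^2$. It gives $w'\sim w$ with $\zeta(\mathbf p(vw'\tau))\ne0$. By Lemma 1,
$$\mathbb P\big(\zeta(\mathbf p_0)\ne0\mid y_0,\dots,y_{-j}\big)\ge e_*^{|w|}\quad\text{for all }j .$$
By Lévy's zero–one law, the left side tends almost surely to the indicator of the event. That indicator is therefore one. ∎

## B Memorization at any depth

### B.1 The solvable core of a network

**Lemma 5.** *For every network of depth $L$, there is a linear function $\mathbf s_t$ of $\mathbf h_t$ with the following properties.*

*(i) Almost surely, $\mathbf s_t=g\,\mathbf s_{t-1}$ for some $g$ in a fixed countable family of bimeasurable bijections. The family generates a solvable group of derived length at most $2L$.*

*(ii) Almost surely, $\mathbf h_t=\Psi(\mathbf s_t)$ for some $\Psi$ in a fixed countable family of measurable maps.*

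*For $q$-regular networks, both families are finite, with sizes bounded in terms of $m$, $L$ and $q$.*

*Proof.* Since the matrices $F^l(\mathbf z)$ commute, $\mathbb C^{k_l}$ splits into invariant blocks on which $F^l(\mathbf z)$ is a scalar $\chi(\mathbf z)$ plus a nilpotent matrix. Call a block *persistent* if $\chi(\mathbf z^l_t)\ne0$ almost surely. Let $\mathbf s^l_t$ be the component of $\mathbf h^l_t$ in the persistent blocks.

On any other block, ergodicity gives $\chi(\mathbf z^l_{t-j})=0$ for infinitely many $j\geq0$. A product of $k_l$ commuting nilpotent matrices on that block vanishes. So the nonpersistent part of $\mathbf h^l_t$ is obtained by unrolling Equation 1 for a finite random number $\tau$ of steps. It is a function of $\tau$ and $\mathbf z^l_t,\dots,\mathbf z^l_{t-\tau}$.

Let $U_l$ be the abelian group generated by the invertible restrictions of the $F^l(\mathbf z)$ to the persistent part. Call $g$ *triangular* if
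$$(g\mathbf s)^l=B_l(\mathbf s^{<l})\,\mathbf s^l+\mathbf b_l(\mathbf s^{<l})\quad\text{for all }l,$$
with $B_l$ and $\mathbf b_l$ measurable and $B_l$ valued in $U_l$. Triangular maps form a group. Forgetting the top layer is a homomorphism whose kernel has derived length at most two. The group therefore has derived length at most $2L$.

Write $X\prec Y$ if $X$ is almost surely the value at $Y$ of one of countably many fixed measurable maps. This relation is transitive, and it is preserved by finite tuples and countable choices. We prove (i) and (ii) layer by layer.

Suppose they hold below layer $l$. Then $\mathbf z^l_{t'}\prec\mathbf s^{<l}_{t'}\prec\mathbf s^{<l}_t$ for all $t,t'$, because triangular maps are invertible. In particular, $\mathbf z^l_t=\Theta(\mathbf s^{<l}_{t-1})$ for one of countably many maps $\Theta$. Substitute each $\Theta$ into the persistent part of Equation 1, and replace the transition by the identity wherever it is singular. This proves (i) up to layer $l$. The description of the nonpersistent part proves (ii).

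In a $q$-regular network we may take $\tau\le q$. Every choice above is then among boundedly many options. ∎

### B.2 The decoder

By Assumption 3, each $\gamma\in\Gamma$ has a unique normal form
$$\gamma=\rho_0S^{e_1}\rho_1\cdots S^{e_k}\rho_k,\qquad e_i=\pm1,\quad \rho_i\in\langle R_2,\dots,R_m\rangle,$$
in which no $\rho_i=1$ stands between opposite exponents. If this form begins with $R_{a_1}S\cdots R_{a_N}S$, put $\operatorname{read}(\gamma)=a_1\cdots a_N$. Otherwise, let $\operatorname{read}(\gamma)$ be a fixed word. Let $|\gamma|$ be the word length in the generators $A_a^{\pm1}$, so that $\gamma$ is $\Lambda^{|\gamma|}$-Lipschitz.

**Lemma 6.** *Let $M\ge N$ and $B=A_{y_0}\cdots A_{y_{-M+1}}$. Let $\gamma\in\Gamma$ depend only on $y_{\le-M}$ and on randomness independent of the tokens. Then*
$$\mathbb P\big(\operatorname{read}(B\gamma)\ne y_0\cdots y_{-N+1}\big)\le(1-e_*)^{M-N}.$$

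*Proof.* Multiply $\gamma$ on the left by one token at a time. Multiplication by $R_aS$ causes a cancellation exactly when $\rho_0=1$ and $e_1=-1$.

If a step does not cancel, it prefixes $R_aS$ to the normal form, and no later step cancels. If it does cancel, the next step can cancel only when $R_a\rho_1=1$. This holds for at most one symbol $a$, whose conditional probability is at most $1-e_*$. So step $M-N+1$ cancels with probability at most $(1-e_*)^{M-N}$. If it does not cancel, the last $N$ tokens are read correctly. ∎

**Proposition 3.** *Fix $L,N$ and $\delta>0$, and choose $M\ge N$ with $(1-e_*)^{M-N}\le\delta$. For every $K$, there is an $\varepsilon>0$ with the following property.*

*Let $g_1,\dots,g_K$ be bimeasurable bijections of a space that generate a solvable group of derived length at most $2L$. Let $\phi_1,\dots,\phi_K$ be measurable maps from that space to the simplex. Let $\mathbf s'$ be a function of $y_{\le-M}$, and let $\mathbf s$ and $\hat{\mathbf p}$ be functions of $y_{\le0}$. Suppose that, with probability at least $1-\delta$,*
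$$\mathbf s=g_a\mathbf s'\text{ for some }a,\qquad\hat{\mathbf p}=\phi_b(\mathbf s)\text{ for some }b,\qquad\operatorname{dist}(\hat{\mathbf p},\mathbf p_0)\le\varepsilon.\tag{5}$$
*Then the last $N$ tokens can be decoded from $(\mathbf s,\hat{\mathbf p})$ with error probability at most $5\delta$.*

*Proof.* **Constants.** Let $\mathcal G$ be the free solvable group of derived length $2L$ on $K$ generators. It acts through $g_1,\dots,g_K$, and we use the same names for its generators. Solvable groups are amenable. So there is a finite nonempty set $\mathcal F\subset\mathcal G$, depending only on $L,K,\delta$, such that
$$|\mathcal Fg_a\setminus\mathcal F|\le\delta|\mathcal F|\quad\text{for all }a.\tag{6}$$
List the maps $\phi_b\circ f^{-1}$, for $b\le K$ and $f\in\mathcal F$, as $\psi_1,\dots,\psi_P$, where $P=K|\mathcal F|$. Put
$$J=\lceil2P/\delta\rceil,\qquad W=2(J+1)M,\qquad\eta_j=(2\Lambda^M)^j\varepsilon .$$
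By Lemma 4, we can choose $\varepsilon$ so small that, with probability at least $1-\delta$,
$$\operatorname{dist}(\gamma\mathbf p_0,\mathbf p_0)>4\Lambda^{W}\eta_{J+1}\quad\text{for all }\gamma\ne1\text{ with }|\gamma|\le W.\tag{7}$$
This choice does not depend on the action or on the maps $\phi_b$.

**Definition of the decoder.** Let $\mathbf v$ be a state and $\mathbf x$ a belief. Call $(i,\gamma)$ a *$j$-match* for $(\mathbf v,\mathbf x)$ if
$$|\gamma|\le jM\quad\text{and}\quad\operatorname{dist}(\gamma\psi_i(\mathbf v),\mathbf x)\le\eta_j .$$
Let $i_j(\mathbf v,\mathbf x)$ be the least $i$ that occurs in a $j$-match. Let $\gamma_j(\mathbf v,\mathbf x)$ be the first $\gamma$ matched with that $i$, in a fixed enumeration of $\Gamma$. If there is no match, use the values $\infty$ and $1$.

The decoder draws $f\in\mathcal F$ and $j\in\{1,\dots,J\}$ uniformly and independently. It outputs $\operatorname{read}(\gamma_j(f\mathbf s,\hat{\mathbf p}))$.

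**Moving the belief back in time.** Assume Equations 5 and 7. Put $\mathbf v=f\mathbf s$ and $\mathbf p'=\mathbf p_{-M}$, so that $\mathbf p_0=B\mathbf p'$ with $B$ as in Lemma 6. Since $\Lambda^M(\eta_j+\varepsilon)\le\eta_{j+1}$, two implications hold.

- If $(i,\gamma)$ is a $j$-match for $(\mathbf v,\mathbf p')$, then $(i,B\gamma)$ is a $(j+1)$-match for $(\mathbf v,\hat{\mathbf p})$.
- If $(i,\gamma)$ is a $j$-match for $(\mathbf v,\hat{\mathbf p})$, then $(i,B^{-1}\gamma)$ is a $(j+1)$-match for $(\mathbf v,\mathbf p')$.

Consequently,
$$i_{j+1}(\mathbf v,\hat{\mathbf p})\le i_j(\mathbf v,\mathbf p')\le i_{j-1}(\mathbf v,\hat{\mathbf p}).\tag{8}$$
The sequence $i_j(\mathbf v,\hat{\mathbf p})$ is nonincreasing in $j$. Its value at $j=0$ is at most $P$, because $\hat{\mathbf p}=\phi_b(f^{-1}\mathbf v)$. So the outer terms of Equation 8 differ for at most $2P$ values of $j$. The decoder draws such a value with probability at most $\delta$.

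For any other $j$, the indices $i_j(\mathbf v,\mathbf p')$ and $i_j(\mathbf v,\hat{\mathbf p})$ have a common value $i$. Both $\gamma=\gamma_j(\mathbf v,\hat{\mathbf p})$ and $\tilde\gamma=B\gamma_j(\mathbf v,\mathbf p')$ then send $\psi_i(\mathbf v)$ to within $2\eta_{J+1}$ of $\mathbf p_0$. The element $\tilde\gamma\gamma^{-1}$ has length at most $W$, and it moves $\mathbf p_0$ by at most $4\Lambda^W\eta_{J+1}$. By Equation 7 it is trivial. Thus, with probability at least $1-3\delta$,
$$\gamma_j(f\mathbf s,\hat{\mathbf p})=B\,\gamma_j(fg_a\mathbf s',\mathbf p').\tag{9}$$

**Moving the state back in time.** The index $a$ depends on the recent tokens, and Equation 6 removes this dependence. Take the least valid $a$, or $a=1$ if there is none. Given the tokens and $j$, the element $fg_a$ is uniform on $\mathcal Fg_a$. We can therefore couple it with an $f'$ that is conditionally uniform on $\mathcal F$ and equals $fg_a$ with probability at least $1-\delta$. This $f'$ is independent of the tokens and of $j$.

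Lemma 6 now applies to $\gamma_j(f'\mathbf s',\mathbf p')$. Together with Equation 9, it bounds the total error probability by $5\delta$. Fixing the best pair $(f,j)$ gives a deterministic decoder. ∎

### B.3 Proof of Theorem 1

**(a) Sufficiency.** The belief is a function of the history.

**(a) Necessity.** Fix $N$ and $\delta$, and take $M$ as in Proposition 3. By Lemma 5, $\mathbf s_0=g\,\mathbf s_{-M}$ for one of countably many maps $g$, which lie in a solvable group of derived length at most $2L$. Also, $\hat{\mathbf p}_0$ is the value at $\mathbf s_0$ of one of countably many maps $\phi\circ\Psi$.

For large $K$, the first $K$ members of each family suffice with probability at least $1-\delta$. Since $\hat{\mathbf p}_0=\mathbf p_0$, Equation 5 then holds with that probability for every $\varepsilon$. Proposition 3 decodes the last $N$ tokens from $\mathbf h_0$ with error probability at most $5\delta$. As $\delta$ and $N$ are arbitrary, every past token is almost surely a function of $\mathbf h_0$.

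**(b)** The families are now finite, so $K$ can be chosen in terms of $m,L,q,M$ alone. Apply Proposition 3 with $\delta/5$ in place of $\delta$, and decrease $\varepsilon$ so that $\varepsilon\le\delta/5$. ∎

**Next-token prediction.** The span of the row vectors $\mathbf 1^\top A_w$ is invariant under every $A_a$, so it is the whole space by Assumption 2. Fix $n$ words whose row vectors form a basis.

The number $\mathbf 1^\top A_w\mathbf p_0$ is the conditional probability of the continuation $w$. We estimate it from $\mathbf h_0$ by running the network along $w$ and multiplying its next-token predictions. By Lemma 1 and stationarity, the law of $v\omega$ is at most $e_*^{-|v|}$ times the law of $\omega$. If $\mathbb E\,D_{\rm KL}(\mathbf q_0\|\hat{\mathbf q}_0)\le\varepsilon$, Pinsker's inequality therefore bounds the expected error of each estimate by $C\sqrt\varepsilon$.

Invert the basis and project onto the simplex. This gives a belief readout with expected error at most $C'\sqrt\varepsilon$, where $C'$ depends only on the HMM. The claims of Section 4.4 follow, including the case $\varepsilon=0$.

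## C Dissipation

**Lemma 7.** *Let $\mathbf a_t$ and $\mathbf b_t$ be stationary functions of the history, with values in Euclidean spaces. Put $\mathcal A_t=\sigma(\mathbf a_t,y_{>t})$, and suppose that $\mathcal A_{t-1}=\mathcal A_t\vee\sigma(y_t)$. Suppose there are discrete variables $Q_N$ and numbers $\epsilon_i\to0$ such that:*

- *$H(Q_N)\le\chi N+O(1)$;*
- *for $0\le j<N$, the variable $Q_N$ and $\mathcal A_{-j}$ determine $\mathbf b_{-j}$ to within $\epsilon_{N-j}$.*

*Then $H(y_0\mid\mathcal A_0)\le\chi+H(y_0\mid\mathbf b_0,\mathcal A_0)$.*

*Proof.* Put $H_*=H(y_0\mid\mathbf b_0,\mathcal A_0)$ and fix $\eta>0$. By martingale convergence, there is a finite partition $\mathcal P$ with $H(y_0\mid\mathcal P(\mathbf b_0),\mathcal A_0)\le H_*+\eta$, whose boundaries are null for the law of $\mathbf b_0$.

As $N-j\to\infty$, the cell $\mathcal P(\mathbf b_{-j})$ can be guessed from $Q_N$ and $\mathcal A_{-j}$ with vanishing error probability. Fano's inequality gives $H(y_{-j}\mid Q_N,\mathcal A_{-j})\le H_*+2\eta$ for all but boundedly many $j<N$. By the chain rule,
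$$N\,H(y_0\mid\mathcal A_0)=H(y_0,\dots,y_{-N+1}\mid\mathcal A_0)\le H(Q_N)+N(H_*+2\eta)+O(1).$$
Divide by $N$, and let $N\to\infty$ and then $\eta\to0$. ∎

**Proof of Corollary 1.** Put $H_l=H(y_0\mid\mathbf h_0^{\le l},y_{>0})$. Then $H_0=\bar H$. For small $\varepsilon$, Theorem 1(b) and Fano's inequality give $H_L\le\delta$.

Apply Lemma 7 with $\mathbf a_t=\mathbf h_t^{<l}$ and $\mathbf b_t=\mathbf h_t^l$. The condition on $\mathcal A_t$ holds because, given $y_t$, the update of the lower layers is invertible. Write $F=F^l$ and tile $\mathbb R^{k_l}$ by translates of $F^N[0,1)^{k_l}$. Let $Q_N$ be the tile containing $\mathbf h_0^l$.

The state is bounded, so $Q_N$ takes at most $C|\det F|^{-N}$ values. The vector $\mathbf h^l_0-F^j\mathbf h^l_{-j}$ is $\mathcal A_{-j}$-measurable, so $\mathbf h^l_{-j}$ is determined to within $C\|F^{N-j}\|$. Hence $H_{l-1}\le H_l+\log(1/|\det F^l|)$. Sum over $l$. ∎

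**Proof of Proposition 2.** Fix $\Lambda'>\Lambda$. Apply Lemma 7 with $\mathbf a_t$ constant and $\mathbf b_t=\mathbf p_t$. Let $Q_N$ be the point nearest to $\mathbf p_0$ in a $\Lambda'^{-N}$-net of the simplex with $O(\Lambda'^{(n-1)N})$ points. Undoing $j$ known tokens locates $\mathbf p_{-j}$ to within $C\Lambda'^{\,j-N}$. This gives $\bar H\le(n-1)\log\Lambda'+H(y_0\mid\mathbf p_0)$. Now let $\Lambda'\to\Lambda$.

Lemma 3(a) gives $r(v)\ge c\Lambda^{-|v|}$, so $\lambda\le\log\Lambda$. Lemma 3(b) gives $r(v)\le Cc_T^{|v|}$, where $c_T<1$ is the Birkhoff contraction coefficient of $T$. Hence $\lambda_{\min}>0$. The inequality $\lambda_{\min}\le\lambda$ holds by definition. ∎

## D Sharp bounds for one layer

### D.1 Proof of Theorem 2

**Editing the history.** Write the network as $\mathbf h(a\omega)=F_a\mathbf h(\omega)+\mathbf g_a$. Iterating gives $\mathbf h(v\omega)=F_v\mathbf h(\omega)+\mathbf g_v$. Since the $F_a$ commute, $F_v$ depends only on the symbol counts of $v$.

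Fix $\eta\in(0,1)$ and an integer $d$, and put $b=d^2$. For $j\le(1-\eta)N$, split the history as
$$\omega=v\,w\,u\,w'\,\tau,\qquad|v|=j,\quad|w|=|w'|=d,\quad|u|=b .$$
We will recover $u$ from $\mathbf Z$, from $v$, and from side information consisting of $w$, $w'$ and the counts of $u$.

For $x\sim w$ and $x'\sim w'$, put $\omega^{x,x'}=v\,x\,u\,x'\,\tau$. Almost surely,
$$\boldsymbol\Delta_{x,x'}:=\mathbf h(\omega^{x,x'})-\mathbf h(\omega)=F_v(\mathbf g_x-\mathbf g_w)+F_vF_wF_u(\mathbf g_{x'}-\mathbf g_{w'}).$$
The decoder knows this vector. It can therefore evaluate the readout at $\mathbf Z+\boldsymbol\Delta_{x,x'}=\mathbf h(\omega^{x,x'})+\boldsymbol\xi$.

Let $\delta_\varepsilon\to0$ be the failure probability of the readout. By Lemma 1 and a union bound, outside an event of probability $(m/e_*)^{2d}\delta_\varepsilon$,
$$\operatorname{dist}\big(\phi(\mathbf Z+\boldsymbol\Delta_{x,x'}),\,A_{vxux'}\,\mathbf p(\tau)\big)\le\varepsilon\quad\text{for all }x\sim w,\ x'\sim w'.\tag{10}$$

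**Identifying a block.** The decoder outputs the first word $\hat u$ of length $b$ for which Equation 10 holds with $\hat u$ in place of $u$ and some belief in place of $\mathbf p(\tau)$.

Suppose that Equation 10 holds, that $w$ and $w'$ are rich, and that $\hat u\ne u$. Choose $x'$ by Lemma 3(c), and then $x$ by Lemma 3(b). This gives $c\,r(v)\le2\varepsilon$, where $c>0$ depends only on $d$ and the HMM.

On the other hand, by the definition of $\lambda$, we have $r(v)\ge\varepsilon^{1-\eta/2}$ for all $j\le(1-\eta)N$, with probability tending to one. The two bounds are incompatible for small $\varepsilon$. So, uniformly in $j$, the decoder fails with probability at most $2\beta_d+o(1)$. Here $\beta_d$ is the probability that $d$ consecutive tokens are not rich, and $\beta_d\to0$ as $d\to\infty$.

**Summing over blocks.** Counting the side information and applying Fano's inequality gives
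$$H(wuw'\mid\mathbf Z,v)\le2d\log m+m\log(b+1)+\log2+(2\beta_d+o(1))\,b\log m .$$
Apply the chain rule along consecutive blocks of length $b+2d$, and charge $\log m$ for each remaining token. Then
$$\limsup_{\varepsilon\to0}\frac{H(y_0,\dots,y_{-N+1}\mid\mathbf Z)}N\le\frac{2d\log m+m\log(b+1)+\log2}{b}+(2\beta_d+\eta)\log m .$$
Let $d\to\infty$ and $\eta\to0$ to obtain the first relation in Equation 3. The second follows from $H(y_0,\dots,y_{-N+1})\ge N\bar H$.

**Attainment.** A shift register without noise stores the word $v$ of the last $N'=\lceil(1+\eta)N\rceil$ tokens. Its mutual information with the history is $(\bar H+o(1))N'$. Let the readout output the normalization of $A_v\mathbf p(111\cdots)$. By Lemma 3(a), the error is at most $\kappa^{-2}r(v)$, which is below $\varepsilon$ with probability tending to one. Let $\eta\to0$ sufficiently slowly. ∎

### D.2 Proof of Theorem 3

**Sufficiency.** Let $k>k_*$, and choose $\beta$ with $e^{-k\lambda_{\min}/\alpha}<\beta<1/m$. We use the classical encoding of symbols as digits, interleaved over $k$ units:
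$$h_{t,1}=y_t+\beta h_{t-1,k},\qquad h_{t,i}=h_{t-1,i-1}\quad(2\le i\le k).$$
Then $h_i(\omega)=\sum_{j\ge0}\beta^j\omega_{i+jk}$. If $\omega$ and $\omega'$ share exactly $N$ initial symbols, then
$$|\mathbf h(\omega)-\mathbf h(\omega')|\ge\frac{1-m\beta}{1-\beta}\,\beta^{N/k}.$$
By Lemma 3(a) and the choice of $\beta$, we also have $|\log\mathbf p(\omega)-\log\mathbf p(\omega')|\le C\beta^{\alpha N/k}$. Hence $\log\mathbf p$ is an $\alpha$-Hölder function of $\mathbf h$ on the set of states. Extend each coordinate to $\mathbb R^k$ by McShane's extension theorem, and apply softmax.

**Necessity.** Let $k<k_*$, and suppose that an exact $\alpha$-Hölder readout exists. By continuity and Lemma 1, it is exact on every history. Choose $\theta$ with
$$m^{-1/k}<\theta<e^{-\lambda_{\min}/\alpha}.$$
Split $\mathbb R^k$ into the invariant subspaces for eigenvalues of modulus at least $\theta$ and less than $\theta$. Let $\mathbf s(\omega)$ be the component of $\mathbf h(\omega)$ in the first subspace, and let $F_s$ be the restriction of $F$ to it. Then $|\det F_s|\ge\theta^k$. Fix a rich word $w$, of length $d$.

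*The slow component determines the belief.* Suppose $\mathbf s(\omega)=\mathbf s(\omega')$. Then $|\mathbf h(v\omega)-\mathbf h(v\omega')|\le C\theta^{|v|}$ for all $v$. The Hölder condition and Lemma 3(b) give
$$r(v)\operatorname{dist}(\mathbf p(\omega),\mathbf p(\omega'))\le C'\theta^{\alpha|v|}\quad\text{for all }v.$$
The ratio $r(v)/\theta^{\alpha|v|}$ is unbounded, by the choice of $\theta$. Hence $\mathbf p(\omega)=\mathbf p(\omega')$.

*The slow component has a collision.* Choose $b$ with $m^b>\theta^{-k(b+d)}$. Consider the $m^{bJ}$ histories
$$u_1w\,u_2w\cdots u_Jw\,111\cdots,\qquad|u_i|=b .$$
Tile the slow subspace by translates of the image of a unit cube under $F_s^{(b+d)J}$. The states are bounded, so they meet at most $C\theta^{-k(b+d)J}$ tiles.

For some $c>0$ and all large $J$, one tile therefore contains the slow components of more than $m^{b\lceil cJ\rceil}$ of these histories. Two of them first differ in a block $u_i$ with $i\le J-\lceil cJ\rceil$. Remove their common prefix $u_1w\cdots u_{i-1}w$. This leaves histories $uw\tau$ and $u'w\tau'$ with $u\ne u'$. Their slow components differ by at most $C\|F_s^{(b+d)(J-i+1)}\|$, which tends to zero with $J$. Passing to a convergent subsequence gives
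$$\mathbf s(uw\tau)=\mathbf s(u'w\tau')\quad\text{for some }u\ne u'\text{ of length }b\text{ and some }\tau,\tau' .$$

Replacing $w$ by any $w'\sim w$ adds the same vector to both sides. Hence $\mathbf p(uw'\tau)=\mathbf p(u'w'\tau')$ for every $w'\sim w$. This contradicts Lemma 3(c). ∎
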